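\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Price of Exact Adversarial Training of Kernel SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training of a support vector machine (SVM) is a convex min-max problem, but for a nonlinear kernel its inner maximization is not concave. The adv-SVM method of Wu, Hu and Gu replaces this maximization by a closed-form upper bound. In this paper, we ask what it costs to solve the original problem for the Gaussian kernel. We show that the cost is governed by the regularization parameter $C$ and the norm of the attack. Specifically, we first give a deterministic algorithm for every $\ell_p$ attack. At fixed Euclidean radius and accuracy, it runs in time $2^{\tilde O(C)}\poly(n,d)$ for $\ell_\infty$ and $2^{\tilde O(C^{1/3})}\poly(n,d)$ for $\ell_1$. Next, we prove that both exponents are optimal under the Exponential Time Hypothesis, whether the goal is to find a near-optimal classifier or only to estimate the optimal value. The $\ell_\infty$ result extends to all $p>2$. Its lower bound hides a graph coloring in a perturbation whose mean and covariance can be computed without knowing the coloring. Finally, we prove that for $\ell_2$ attacks, with the radius as part of the input, no constant approximation factor is possible in polynomial time unless P${}={}$NP.
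\end{abstract}

\section{Introduction}

\begin{table}[htbp]
\small\centering
\begin{tabular}{lllll}
\toprule
\textbf{Reference}&\textbf{Inner maximization}&\textbf{Attack}&\textbf{Time}&\textbf{Lower bound}\\
\midrule
\cite{wu,ribeiro}&relaxed to a ball in kernel space&$\ell_2$&polynomial&\\
\cite{yadav}&linearized&$\ell_p$&polynomial&\\
\midrule
Ours&original&$\ell_p$, $2<p\le\infty$&$2^{\tilde O(C)}$&$2^{C^{1-o(1)}}$ (ETH)\\
Ours&original&$\ell_1$&$2^{\tilde O(C^{1/3})}$&$2^{C^{1/3-o(1)}}$ (ETH)\\
Ours&original&$\ell_p$, $1<p\le2$&$2^{\tilde O(C^{p/(4-p)})}$&NP-hard for $p=2$\\
\bottomrule
\end{tabular}
\caption{Adversarial training with the Gaussian kernel. Our running times are for fixed accuracy and omit factors $\poly(n,d)$. The radius is fixed, except in the NP-hardness result.}\label{tab}
\end{table}

Adversarial training fits a model to the worst perturbation of each training example \cite{madry}. For a linear SVM that perturbation can be written down. For a kernel SVM it maximizes a signed sum of kernels over a high-dimensional ball, and this sum can have many local maxima.

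Wu, Hu and Gu \cite{wu} avoid the difficulty by letting the adversary move inside a ball in the kernel space. Their objective, adv-SVM, has a closed form and is fast to optimize, but it is only an upper bound on the min-max objective. It also sees the attack only through its Euclidean radius, although the experiments in \cite{wu} include the $\ell_\infty$ attack FGSM. Later methods use surrogates as well (Table~\ref{tab}), and a recent study describes adversarial training of kernel machines in the input space as open \cite{yadav}.

This suggests a basic question: \emph{how much computation does the closed form save?} Hardness of attacking a given classifier would not answer it. The learner chooses the classifier from an infinite-dimensional space, and the optimal one might always be easy to find. In this paper, we determine the exponent of the running time for $\ell_1$ attacks and for all $\ell_p$ attacks with $p>2$.

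Our contributions are the following.
\begin{itemize}
\item We solve the min-max problem to any fixed accuracy, for every $\ell_p$ attack, in time polynomial in the sample size $n$ and the dimension $d$. Only the dependence on $C$ is exponential (Theorems~\ref{thm:inner} and~\ref{thm:train}).
\item We prove matching lower bounds for $p=1$ and $2<p\le\infty$ under the Exponential Time Hypothesis (ETH). They hold at every fixed radius and apply to training itself (Theorem~\ref{thm:eth}).
\item We prove that the Euclidean problem which adv-SVM relaxes is NP-hard to approximate within any constant factor (Theorem~\ref{thm:l2}).
\end{itemize}

\section{Related Work}

We list the closest results and the ideas that we borrow.
\begin{itemize}
\item \textbf{Surrogate objectives.} The kernel-space ball is due to Xu, Caramanis and Mannor \cite{xu}. It is used for classification in \cite{wu} and for regression in \cite{ribeiro}. Yadav et al.\ \cite{yadav} linearize the loss in the perturbation. These methods have no guarantee of reaching the min-max optimum.
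\item \textbf{Spectral truncation.} A form with bounded Frobenius norm is nearly a function of few directions \cite{fkkv}. For bilinear forms over convex sets this gives error $\eta$ in time $\exp(\tilde O(\eta^{-2}))\poly(d)$ \cite{bm}. For $p\ge2$ our algorithm adapts this idea to the kernel. For $p<2$ we obtain a smaller exponent, which reaches $\eta^{-2/3}$ at $p=1$. By comparison, grid search for quadratics on the simplex takes time $d^{O(1/\eta)}$ \cite{bdk}. Unconstrained maximization of positive Gaussian sums is studied in \cite{lee,luo}.
\item \textbf{Hardness of robust learning.} Awasthi, Dutta and Vijayaraghavan \cite{adv} prove NP-hardness for quadratic threshold functions under $\ell_\infty$ attacks. We use their idea of pinning a classifier with data points when $p\in\{1,2\}$. Diakonikolas, Kane and Manurangsi \cite{dkm} give running-time lower bounds for agnostic halfspaces under the nonconvex zero-one loss. Neither work treats a convex objective over a kernel space, for which we know of no earlier lower bound.
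\item \textbf{Hiding a witness.} Deciding whether pairwise correlations come from a distribution on the cube is NP-hard \cite{pitowsky}. We need a version of nearly linear size in which the distribution is also locally dependent. Our construction draws on Kilian's randomization \cite{kilian} and on private circuits \cite{isw}. Broadbent and Grilo \cite{bg} use local simulatability in a similar way for the quantum marginal problem.
\end{itemize}

\section{Background}
This section states the problem and the facts about the kernel that we use.

\subsection{The Min-Max Objective}
Let $k(x,x')=e^{-\|x-x'\|^2/2}$ on $\R^d$, with reproducing kernel Hilbert space $\mathcal H$. Other bandwidths follow by rescaling. An unmarked norm is Euclidean for vectors, Frobenius for tensors, and the norm of $\mathcal H$ for functions. The attack set and its Euclidean radius are
\[
\Delta=\{\delta:\|\delta\|_p\le\epsilon\},\qquad r=\epsilon\, d^{\max\{0,\,1/2-1/p\}}.
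\]
Given examples $(x_i,y_i)\in\R^d\times\{\pm1\}$ and $C\ge1$, adversarial training minimizes
\begin{equation}\label{eq:R}
R(f,b)=\tfrac12\|f\|^2+C\,L(f,b),\qquad
L(f,b)=\frac1n\sum_{i=1}^n\max_{\delta\in\Delta}\big[1-y_i(f(x_i+\delta)+b)\big]_+
\end{equation}
over $f\in\mathcal H$ and $b\in\R$. The minimum $R_*$ lies in $[0,C]$. We call $(f,b)$ \emph{$\xi$-optimal} if $R(f,b)\le R_*+\xi C$. In adv-SVM, the $i$-th maximum is replaced by $[1-y_i(f(x_i)+b)+\epsilon'\|f\|]_+$, where $\epsilon'=(2-2e^{-r^2/2})^{1/2}$.

Except in Theorem~\ref{thm:l2}, $p$ and $r$ are fixed, and constants may depend on them. Algorithms represent $f$ as a finite kernel sum. We describe them in real arithmetic, with elementary functions and eigendecomposition, and their error bounds leave room for rounding. Moving each data point by at most $\nu$ changes $L$ by at most $\nu\|f\|$, so our hard instances need only logarithmically many bits per number.

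\subsection{The Gaussian Kernel Space}
Translations are isometries of $\mathcal H$. Every $f\in\mathcal H$ satisfies $|f(x)|\le\|f\|$ and is $\|f\|$-Lipschitz. Its derivatives of any fixed order along unit vectors are $O(\|f\|)$, uniformly in $d$. Moreover, $\mathcal H$ consists exactly of the functions
\begin{equation}\label{eq:fock}
f(x)=e^{-\|x\|^2/2}F(x),\qquad F(x)=\sum_{j\ge0}\langle F_j,x^{\otimes j}\rangle,\qquad \|f\|^2=\sum_{j\ge0} j!\,\|F_j\|^2<\infty,
\end{equation}
where the $F_j$ are symmetric tensors \cite{shs}.

\section{Learning Strategy for the Exact Objective}
In this section, we solve the inner maximization and then the outer minimization. All proofs are in the appendix. Put
\[
\bar p=\min\{p,2\},\qquad \theta=\frac{\bar p}{4-\bar p},
\]
so that $\theta=1/3$ for $p=1$ and $\theta=1$ for $p\ge2$.

\subsection{Inner Maximization}
After translating and scaling, we must maximize $f$ over $\Delta$ with $\|f\|=1$. Fix $\eta\in(0,1/2]$.

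\begin{lemma}\label{lem:M}\textbf{(Bound on curvature)}
From a kernel sum $f$ of norm one, we can compute in polynomial time a matrix $M\succeq0$ with $\tr M\le1$ such that, with $|v|_M=(v^TMv)^{1/2}$,
\[
|v^T\nabla^2F(x)w|\le O(1)\,|v|_M\|w\|\qquad\text{for all $v,w$ and all }\|x\|\le r.
\]
\end{lemma}

\begin{lemma}\label{lem:trim}\textbf{(Trimming)}
Let $X=\Delta\cap(X_1\times\dots\times X_d)$ with finite sets $X_i\subset\R$, and let $a_1,\dots,a_s$ have norm at most one. In time $(s/\eta)^{O(s)}\poly(d,\max_i|X_i|)$ we can compute a list $\mathbf{Trim}(X;a_1,\dots,a_s)\subseteq X$ which contains, for every $x\in X$, a vector $x'$ with
\[
|\langle a_l,x-x'\rangle|\le\eta\quad(l\le s),\qquad \big|\|x\|^2-\|x'\|^2\big|\le\eta .
\]
\end{lemma}

Set $s=\lceil\eta^{-2\theta}\rceil$. Call coordinate $i$ \emph{heavy} if $M_{ii}\ge\eta^2/s$, and \emph{light} otherwise. A \emph{grid vector} is a vector in $\Delta$ whose heavy entries are multiples of $\eta^2/\sqrt s$ and whose light entries are multiples of $\eta/\sqrt d$. If $p<2$, call an entry \emph{large} when its absolute value exceeds $\epsilon s^{-1/p}$. If $p\ge2$, no entry is large. The \emph{pattern} of a grid vector records the positions and values of its large heavy entries.

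\begin{algorithm}
\caption{$\delta=\mathbf{Attack}(f,\eta)$}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $M$ and its top $s$ unit eigenvectors $a_1,\dots,a_s$ (pad with zeros if $s>d$).
\FOR{each pattern, with $X$ the set of grid vectors having that pattern}
\FOR{each $x'\in\mathbf{Trim}(X;a_1,\dots,a_s)$}
\STATE Let $a_{s+1}$ be the unit vector along $\nabla F(x')$, or zero if this gradient vanishes.
\STATE Add $\mathbf{Trim}(X;a_1,\dots,a_{s+1})$ to the candidates.
\ENDFOR
\ENDFOR
\STATE Return the candidate with the largest value of $f$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:inner}\textbf{(Near-optimal attack)}
Let $f$ be a sum of $N$ kernel terms. Algorithm~\ref{alg} returns $\delta\in\Delta$ with $f(\delta)\ge\max_\Delta f-O(\eta)\|f\|$ in time $(1/\eta)^{O(\eta^{-2\theta})}\poly(N,d)$.
\end{theorem}

\subsection{Outer Minimization}
We alternate Algorithm~\ref{alg} with projected subgradient steps on the attacked data.

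\begin{theorem}\label{thm:train}\textbf{(Near-optimal training)}
For every $p\in[1,\infty]$ and $\xi\in(0,1/2]$, we can deterministically compute a $\xi$-optimal classifier, and $R_*$ to within $\xi C$, in time
\[
(C/\xi)^{O((C/\xi^2)^{\theta})}\,\poly(n,d).
\]
\end{theorem}

\section{Hardness Analysis}
In this section, we show that the exponent $\theta$ cannot be lowered when $p=1$ or $p>2$.

\begin{assumption}(ETH \cite{ipz})
For some $c>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{cN})$.
\end{assumption}

We reduce from a gap version of 3-coloring. There are constants $D$ and $\gamma>0$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to graphs $G$ with $m\le N\,\mathrm{polylog}\,N$ vertices and degrees in $[1,D]$, with the following property \cite{dinur,py,bot}. If the formula is satisfiable, $G$ is \emph{colorable} with three colors. Otherwise $G$ is \emph{far}: at least $\gamma m$ vertices must be deleted to make it colorable. By the sparsification lemma \cite{ipz}, ETH implies that the two cases cannot be distinguished in time $2^{O(m^{1-\beta})}$ for any $\beta>0$. Below, $o(1)$ refers to $m\to\infty$.

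\subsection{Hiding a Coloring}
For $p>2$, the adversary will use a coloring to imitate the mean and covariance of the positive class. The reduction must therefore know these moments without knowing the coloring.

We work over $\mathbb F_3$. Each vertex $v$ has a vector of variables $a_v\in\mathbb F_3^3$, whose entries sum to its color $c_v$. Orient the edges arbitrarily. Each edge $(u,v)$ has its own variables $z^1,z^2,h^1,h^2,h^3\in\mathbb F_3^3$ and $s^1,s^2,s^3\in\{\pm1\}$. With the abbreviations $z^0=a_u-a_v$ and $z^3=(1,0,0)$, the edge imposes nine equations:
\begin{equation}\label{eq:cells}
z^l_j=s^l z^{l-1}_j+h^l_j-h^l_{j-1},\qquad l\in\{1,2,3\},\quad j\in\mathbb Z_3 .
\end{equation}
The tuple of variables occurring in one equation is a \emph{cell}, with \emph{row} $l$ and \emph{column} $j$.

\begin{lemma}\label{lem:hide}\textbf{(Two cells reveal nothing)}
The colors of any solution form a proper coloring. Conversely, given a proper coloring $c$, draw a uniformly random solution with colors $c$. Then the families of cells of pairwise disjoint edges are independent. The joint law of any two cells does not depend on $c$, and it can be computed from the subgraph formed by their edges.
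\end{lemma}

The next lemma shows that matching two moments fools every classifier of moderate norm.

\begin{lemma}\label{lem:mom}\textbf{(Two moments suffice)}
Let $Z\in\R^d$ be a centered random vector with covariance $S$. Suppose that $\|Z\|=O(1)$ surely, that $\operatorname{Var}\|Z\|^2=O(1/d)$, and that $\E\langle Z,v\rangle^4=O(d^{-2})\|v\|^4$ for all $v$. Then every $f\in\mathcal H$ satisfies
\[
\E f(Z)=e^{-\tr S/2}\big(F_0+\langle F_2,S\rangle\big)+O(d^{-3/4})\|f\|.
\]
\end{lemma}

\subsection{Hardness Analysis on $\ell_1$ and $\ell_p$ Attacks with $p>2$}

\begin{lemma}\label{lem:data}\textbf{(Hard data sets)}
Fix $r>0$ and $\zeta\in(0,1/10]$, and let $p=1$ or $2<p\le\infty$. Given $G$, in polynomial time we can either certify that $G$ is not colorable, or construct a data set and numbers $B,L_0$ such that:
\begin{enumerate}
\item[(i)] $L(f,b)\ge L_0-a\|f\|/\sqrt B$ for all $(f,b)$, and $L(0,b)=L_0$ for some $b$;
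\item[(ii)] if $G$ is far, then $L(f,0)=0$ for some $f$ with $\|f\|^2\le aB$;
\item[(iii)] if $G$ is colorable, then $L(f,b)\ge L_0-o(1)$ whenever $\|f\|^2\le B\log m$.
\end{enumerate}
Here $m$ is sufficiently large, and $a\ge1$ depends only on $p$ and $r$. For $p>2$ we have $B=\Theta(m)$ and $L_0=1$. For $p=1$ we have $B=\Theta(m^{3+8\zeta})$ and $L_0=2/3$.
\end{lemma}

\begin{theorem}\label{thm:eth}\textbf{(Optimality of the exponent)}
Assume ETH. Let $p=1$ or $2<p\le\infty$, and fix $r>0$. There is a constant $\xi>0$ such that, for every $\beta\in(0,\theta)$, neither of the following can be done in time $2^{O(C^{\theta-\beta})}\poly(n,d)$:
\begin{enumerate}
\item[(a)] finding a $\xi$-optimal classifier;
\item[(b)] distinguishing $R_*\le\xi' C$ from $R_*\ge C/2$, for any fixed $\xi'\in(0,1/2)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (b), no surrogate solvable in polynomial time, including adv-SVM, always has a value within a constant factor of $R_*$. The exponent $2\theta$ in Theorem~\ref{thm:inner} is also optimal for these $p$, because a faster attack would speed up Theorem~\ref{thm:train}.
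\end{remark}

\subsection{Hardness Analysis on $\ell_2$ Attacks}

\begin{theorem}\label{thm:l2}\textbf{(Euclidean attacks)}
Let $p=2$, and let $\epsilon$ and $C$ be part of the input, with $C$ and $1/\epsilon$ polynomially bounded in $n$. For every constant $K\ge1$, it is NP-hard to find $(f,b)$ with $R(f,b)\le KR_*$.
\end{theorem}

\section{Conclusion}
For the Gaussian kernel, and assuming ETH, exact adversarial training at fixed accuracy costs $2^{C^{1\pm o(1)}}$ against $\ell_\infty$ attacks and $2^{C^{1/3\pm o(1)}}$ against $\ell_1$ attacks, up to factors polynomial in the data size. This is the computation that a closed-form relaxation saves. Our results concern the worst case, and we report no experiments. For $1<p\le2$ we have not proved a matching lower bound, and we do not claim that our exponent is optimal there.

\appendix
\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:M}]
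Let $F_j(v)$ denote the contraction of one index of $F_j$ with $v$, and define $v^TMv=\sum_{j\ge1}j!\|F_j(v)\|^2$. Summing over a basis gives $\tr M\le\|f\|^2=1$. If $f=\sum_l\alpha_lk(z_l,\cdot)$ and $c_l=\alpha_le^{-\|z_l\|^2/2}$, then $F_j=\sum_lc_lz_l^{\otimes j}/j!$. Hence
\[
M=\sum_{l,l'}c_lc_{l'}\,\psi(\langle z_l,z_{l'}\rangle)\,z_lz_{l'}^T,\qquad \psi(t)=(e^t-1)/t,\quad\psi(0)=1.
\]
Finally, $v^T\nabla^2F(x)w=\sum_{j\ge2}j(j-1)\langle F_j(v),w\otimes x^{\otimes(j-2)}\rangle$. Cauchy--Schwarz bounds this by $|v|_M\|w\|(\sum_{j\ge2} j^4r^{2j-4}/j!)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
We use the list trimming familiar from knapsack approximation schemes. Let $U=1+r+r^2$ and $\beta=\eta/(4U)$. To a vector on a block of coordinates, attach the $2s+1$ statistics
\[
\sum_i\big([\pm a_{l,i}x_i]_++\beta/d\big),\qquad\sum_i\big(x_i^2+\beta/d\big).
\]
They add under concatenation, and they lie in $[\beta/d,U]$ when $\|x\|_p\le\epsilon$.

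Arrange the coordinates in a balanced binary tree with $H=O(\log 2d)$ levels. A leaf starts with the list $X_i$. An internal node starts with all concatenations from the lists of its children. At each node, discard vectors with $\|x\|_p>\epsilon$, and group the rest by the logarithms of their statistics, rounded down to multiples of $\beta/H$. Keep one vector of least $\ell_p$ norm from each group.

Fix $x\in X$. By induction, its restriction to a node at level $j$ has a listed representative with no larger $\ell_p$ norm and with statistics within a factor $e^{j\beta/H}$. At the root, each statistic is therefore matched to within $(e^\beta-1)U\le\eta/2$, which gives the guarantee. Each list has size $O(\eta^{-1}\log^2(2d/\eta))^{2s+1}$. This is at most $(s/\eta)^{O(s)}d$, since $(\ln 2d)^j\le 2d\,j!$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
\textbf{Step 1: the grid.} There are at most $s/\eta^2$ heavy coordinates. Rounding a maximizer toward zero thus gives a grid vector $x$ within distance $2\eta$, and $f(x)\ge\max_\Delta f-2\eta$. A vector in $\Delta$ has at most $s$ large entries, so there are $(1/\eta)^{O(s)}$ patterns. The running time follows from Lemma~\ref{lem:trim}.

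\textbf{Step 2: linearization.} Put $\rho=rs^{1/2-1/\bar p}$, so that $\rho^2/\sqrt s=r^2s^{-1/(2\theta)}\le r^2\eta$. For any vector in $\Delta$, the entries that are not large have Euclidean norm at most $\rho$. This is immediate for $p\ge2$. For $p<2$, their squares sum to at most $(\epsilon s^{-1/p})^{2-p}\epsilon^p=\rho^2$.

Let $u,u'$ be grid vectors with the same pattern, and let $w=u-u'$. Write $w=y+z$, where $z$ is the difference of their large light parts. Then
\[
\|y\|\le2\rho,\qquad |z|_M\le\sum_i|z_i|\sqrt{M_{ii}}\le 2r\sqrt s\cdot\eta/\sqrt s=2r\eta .
\]
Suppose that $|\langle a_l,w\rangle|\le2\eta$ for $l\le s$, and let $P$ project onto the span of these eigenvectors. As $\tr M\le1$, the remaining eigenvalues are at most $1/s$, and
\[
|w|_M\le|Pw|_M+|(I-P)y|_M+|(I-P)z|_M\le2\eta+2\rho/\sqrt s+2r\eta .
\]
On $\Delta$, Lemma~\ref{lem:M} gives $|w^T\nabla^2F\,w|=O(|w|_M\|y\|+|z|_M\|w\|)=O(\eta)$. Therefore
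\begin{equation}\label{eq:lin}
F(u)=F(u')+\langle\nabla F(u'),u-u'\rangle+O(\eta).
\end{equation}

\textbf{Step 3: the candidate.} For the pattern of $x$, let $x'$ represent $x$ in the first list, and let $x''$ represent $x$ in the second list built from $x'$. Equation \eqref{eq:lin} applies to both $(x,x')$ and $(x'',x')$. Subtracting, and using $\|\nabla F(x')\|=O(1)$, we get $F(x'')=F(x)+O(\eta)$. Since $\|x''\|^2=\|x\|^2+O(\eta)$ and $F=O(1)$ on $\Delta$, also $f(x'')=f(x)+O(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
A minimizer has $\|f\|\le\sqrt{2C}$, and clipping $b$ to $|b|\le\sqrt{2C}+1$ does not increase its loss. We optimize over this convex set, which has diameter $O(\sqrt C)$.

At iterate $(f_t,b_t)$, apply Theorem~\ref{thm:inner} to each function $-y_if_t(x_i+\cdot)$, with $\eta$ a small constant times $\xi/\sqrt C$. Let $R_t$ be the ordinary SVM objective on the resulting points. Then $R_t\le R$ everywhere, and $R_t\ge R-\xi C/2$ at $(f_t,b_t)$. Take a projected subgradient step for $R_t$.

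The subgradients have norm $O(C)$. So the average regret of online gradient descent \cite{zinkevich} over $T$ steps is $O(C^{3/2}/\sqrt T)$, which is at most $\xi C/2$ for some $T=O(C/\xi^2)$. By convexity, the average iterate is $\xi$-optimal. Every iterate has at most $nT$ kernel terms, which gives the running time. One more round of attacks on the average iterate estimates $R_*$ to within $\xi C$.
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Hiding and Moment Matching}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Summing \eqref{eq:cells} over $j$ gives $\sum_jz^l_j=s^l\sum_jz^{l-1}_j$. When this relation holds, each value of $h^l_0$ extends uniquely to a solution $h^l$ of row $l$. The three relations force $s^1s^2s^3(c_u-c_v)=1$. So, given $a_u$ and $a_v$, an edge has $4\cdot9^2\cdot3^3$ solutions if $c_u\ne c_v$, and none otherwise.

A uniform solution with colors $c$ is therefore obtained by drawing the $a_v$ independently, and then completing the edges independently. This proves the independence claim. It also shows that two cells have the same joint law in $G$ as in the subgraph formed by their edges.

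It remains to compare two proper colorings $c,c'$ of that subgraph. Choose a column $j^*$ and a row $l^*$ used by neither cell. Transform a solution with colors $c$ as follows.
\begin{itemize}
\item Add $c'_v-c_v$ to $a_{v,j^*}$ for each vertex $v$.
\item On each edge, recompute $z^l_{j^*}$ from \eqref{eq:cells} for $l=1,\dots,l^*-1$.
\item Multiply $s^{l^*}$ by $(c_u-c_v)/(c'_u-c'_v)\in\{\pm1\}$. This restores the relation for row $l^*$. Keep $h^{l^*}_0$ and solve for the rest of $h^{l^*}$.
\end{itemize}
The result is a solution with colors $c'$, and exchanging $c$ and $c'$ inverts the map. The altered variables occur only in column $j^*$ or row $l^*$. The two cells are thus unchanged, and their laws agree. A graph with at most two edges is always colorable, so the common law can be found by enumeration.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Let $Z'$ be an independent copy of $Z$, and put $\omega=\langle Z,Z'\rangle$. Then $|\omega|=O(1)$ and $\E\omega^4=O(d^{-2})$. Let $F_{\ge j}$ be the part of $F$ of degree at least $j$. For bounded $g$, Cauchy--Schwarz and \eqref{eq:fock} give
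\begin{equation}\label{eq:tail}
\big(\E[g(Z)F_{\ge j}(Z)]\big)^2\le\|f\|^2\,\E\Big[g(Z)g(Z')\sum_{i\ge j}\frac{\omega^i}{i!}\Big]
\le O(\|f\|^2)\,\E\big|g(Z)g(Z')\omega^j\big| .
\end{equation}
Taking $g=1$ and $j=3$ yields $\E F(Z)=F_0+\langle F_2,S\rangle+O(d^{-3/4})\|f\|$.

Now take $g(Z)=e^{-\|Z\|^2/2}-e^{-\tr S/2}$. By Taylor's theorem and the variance bound, $\E g=O(1/d)$ and $\E g^2=O(1/d)$. For $j=1$, the last expectation in \eqref{eq:tail} is at most $\E g^2\,(\E\omega^2)^{1/2}=O(d^{-3/2})$. The lemma follows from
\[
\E f(Z)=e^{-\tr S/2}\,\E F(Z)+F_0\,\E g+\E[g(Z)F_{\ge1}(Z)].\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:data} for $p>2$}

\textbf{Step 1: a quadratic penalty.} Introduce one coordinate for each pair consisting of a cell and an assignment to it that satisfies its equation. There are $d=\Theta(m)$ coordinates, and we set $B=d$. Two coordinates of different cells \emph{conflict} if they give different values to a shared variable. With $\chi_i=(1+x_i)/2$, define on $\R^d$
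\[
V(x)=\sum_{\text{cells}}\Big(1-\sum_{i\text{ in the cell}}\chi_i\Big)^2+\sum_{\{i,j\}\text{ conflict}}\chi_i\chi_j .
\]
A solution is encoded by a point of $\{\pm1\}^d$ at which $V=0$. Each coordinate occurs in $O(1)$ terms. Hence $\nabla^2V$ has operator norm $O(1)$, and $V$ is $A\sqrt d$-Lipschitz on $\{\|x\|\le4\sqrt d\}$ for a constant $A\ge1$.

On $\{\pm1\}^d$ all terms are nonnegative integers, so at most $2V(x)$ edges have a cell in a nonzero term. On the remaining edges, each cell selects one assignment and these assignments agree. By Lemma~\ref{lem:hide} they color those edges properly. If $G$ is far, it follows that $2V\ge\gamma m$ on $\{\pm1\}^d$. Thus $V\ge\gamma'd$ there, for a constant $\gamma'\in(0,1]$.

\textbf{Step 2: the data.} Compute a mean vector $\mu\in[-1,1]^d$ and a matrix $\Sigma$ of pairwise covariances from the subgraphs with at most two edges. If $G$ is colorable, Lemma~\ref{lem:hide} shows that these are the mean and covariance of an encoded random solution. In all cases $\Sigma$ has $O(1)$ nonzero entries per row, so its operator norm is $O(1)$.

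If $\Sigma\not\succeq0$, then $G$ is not colorable and we stop. Otherwise let $W=\mu+\Sigma^{1/2}\sigma$, where $\sigma$ is uniform on a 4-wise independent family of $O(d^2)$ sign vectors \cite{abi}. We may likewise assume that $\E\|W\|^2=d$ and $\E V(W)=0$. These are rational identities in $\mu,\Sigma$ which hold whenever $G$ is colorable.

Each of $\|W\|^2$, $\|W-\mu\|^2$ and $V(W)$ is a quadratic polynomial in $\sigma$ whose linear and quadratic parts have norm $O(\sqrt d)$. Each therefore has variance $O(d)$. For a constant $K\ge1$ chosen below, call an outcome $w$ of $W$ \emph{typical} if
\[
K\big|\|w\|^2-d\big|+|V(w)|\le\gamma'd/8 .
\]
By Chebyshev's inequality, all but a fraction $O(1/d)$ of the outcomes are typical.

Write $\bar x=rx/\sqrt d$ and $\Delta_0=\{\delta:\|\delta\|_p\le d^{1/p}\}$, so that $\Delta=\{\bar\delta:\delta\in\Delta_0\}$. For each typical outcome $w$, let $u\in\Delta_0$ maximize $\langle w,u\rangle$. Add the positive example $\bar w+\bar u$ and one copy of the negative example $0$.

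\textbf{Step 3: property (ii).} There is $c_p\in(0,1]$ such that
\begin{equation}\label{eq:cube}
\|x\|^2-d\le-c_p\|x-\operatorname{sign}x\|^2\qquad(x\in\Delta_0),
\end{equation}
where $\operatorname{sign}0=1$. For $p=\infty$, use $1-t^2\ge(1-t)^2$ on $[0,1]$. For $p<\infty$, consider the ratio of $\frac2p(t^p-1)-(t^2-1)$ to $(t-1)^2$ on $[0,\infty)$. It is positive, tends to $p-2$ at $1$, and tends to infinity at infinity. So it is bounded below by some $c_p>0$, and summing over $t=|x_i|$ gives \eqref{eq:cube}.

Suppose that $G$ is far. Set $K=2A^2/(c_p\gamma')$ and
\[
Q(x)=K(\|x\|^2-d)-V(x)+\gamma'd/2 .
\]
For $x\in\Delta_0$ and $t=\|x-\operatorname{sign}x\|$, Step 1 and \eqref{eq:cube} give
\[
Q(x)\le-Kc_pt^2+A\sqrt d\,t-\gamma'd/2\le-\gamma'd/4 .
\]
Next let $x=w+u+\delta$, with $w$ typical and $\delta\in\Delta_0$, and put $t=\|x-w\|$. Then $\|x\|\le4\sqrt d$. The choice of $u$ gives $\langle w,x-w\rangle\ge0$, so $\|x\|^2\ge\|w\|^2+t^2$. Hence
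\[
Q(x)\ge Kt^2-A\sqrt d\,t+3\gamma'd/8\ge\gamma'd/4 .
\]
Thus $f(x)=\frac{4e^{8r^2}}{\gamma'd}\,e^{-\|x\|^2/2}\,Q(\sqrt d\,x/r)$ has $L(f,0)=0$. Its coefficients $F_0,F_1,F_2$ have norms $O(1),O(1),O(\sqrt d)$, so $\|f\|^2=O(d)$.

\textbf{Step 4: properties (i) and (iii).} Let $X$ be a random point of $\{\pm1\}^d\subseteq\Delta_0$ with mean $\mu$. We use two choices: independent coordinates, or, when $G$ is colorable, an encoded random solution. The adversary can move the negative examples to $\bar X$ and each positive example to $\bar w$. Using $[t]_+\ge t$, the bias cancels. Accounting for the atypical outcomes, we obtain
\[
L(f,b)\ge1-\tfrac12\big|\E f(\bar W)-\E f(\bar X)\big|-O(1/d)\|f\| .
\]
Both $\bar W-\bar\mu$ and $\bar X-\bar\mu$ satisfy the hypotheses of Lemma~\ref{lem:mom}. For $W$, this follows from Step 2 and 4-wise independence. For $X$, split the edges of $G$ into $O(1)$ matchings. Within one matching, the coordinates form independent blocks of bounded size. That part of $\langle X-\mu,v\rangle$ has fourth moment $O(\|v\|^4)$, and that part of $\|X-\mu\|^2$ has variance $O(d)$. The triangle inequality combines the matchings.

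The covariances of $W$ and $X$ both have trace $d-\|\mu\|^2$. Applying Lemma~\ref{lem:mom} to $f(\bar\mu+\cdot)$ therefore gives
\[
L(f,b)\ge1-O\big(d^{-3/4}+d^{-1}\|\Sigma-\operatorname{Cov}X\|\big)\|f\| .
\]
For independent coordinates, $\|\Sigma-\operatorname{Cov}X\|=O(\sqrt d)$. Together with $L(0,0)=1$, this proves (i). For a random solution, $\operatorname{Cov}X=\Sigma$, which proves (iii). \qed

\subsection{Proof of Lemma~\ref{lem:data} for $p=1$}

\textbf{Step 1: a quadratic on the $\ell_1$ ball.} Form a graph on the $3m$ pairs (vertex, color). Join two pairs if they have the same vertex, or if they have adjacent vertices and the same color. Let $\Gamma$ be its adjacency matrix plus the identity, and let $\alpha$ be its independence number. Then $\alpha=m$ if $G$ is colorable, and $\alpha\le(1-\gamma)m$ if $G$ is far. By the Motzkin--Straus theorem \cite{ms}, the minimum of $z^T\Gamma z$ over the probability simplex is $1/\alpha$.

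If $\|z\|_1\le1$, choose $z'\ge z$ entrywise in the simplex. Then $\|z'-z\|_1=1-\mathbf 1^Tz$, so $z^T\Gamma z\ge1/\alpha-2(1-\mathbf 1^Tz)$. Define
\[
q(x)=\frac1{\sqrt m}\Big(2\Big(\frac{\mathbf 1^Tx}{r}-1\Big)-\frac{x^T\Gamma x}{r^2}+\frac{1+\gamma/2}{m}\Big),\qquad\kappa=\frac{\gamma}{2m^{3/2}} .
\]
If $G$ is far, then $q\le-\kappa$ on $\{\|x\|_1\le r\}$. If $G$ is colorable, then $q(v)=\kappa$ at $v=(r/m)\mathbf 1_S$, where $S$ is an independent set of size $m$. The coefficient tensors of $q$ have norm $O(1)$. Both $|q|$ and $\|\nabla q\|_\infty$ are $O(m^{-1/2})$ when $\|x\|_1=O(1)$.

\textbf{Step 2: the data.} Put
\[
\lambda=m^{-\zeta},\qquad h=\lambda^4\kappa,\qquad B=h^{-2},\qquad J=\lceil2/\zeta\rceil+3 .
\]
We use points $(x,u,\tau,t)\in\R^{3m}\times\R^3$. Embed them isometrically in $\R^d$ by spreading each of $\tau$ and $t$ evenly over $m^6$ coordinates. An attack changes the orthogonal projections onto these two directions by at most $r/m^3$.

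A \emph{probe} is a pair
\[
(x,\tau)=\lambda(a_1e_i+a_2e_j+a_3e_l,\;a_4),\qquad i,j,l\le3m,\quad a_1,\dots,a_4\in\{1,\dots,J\},
\]
counted with multiplicity. Each probe contributes three examples: the points $(x,\,yr,\,\tau,\,-q(x)+yh)$ with labels $y=\pm1$, and the origin with label $-1$. Denote their adversarial losses by $\ell_\pm$ and $\ell_0$.

The adversary can set $u=0$ in the first two examples, which leaves them at distance $2h$. So $\ell_++\ell_-\ge2-2h\|f\|$. Since $L(0,-1)=2/3$, property (i) follows.

\textbf{Step 3: property (ii).} Suppose that $G$ is far. Let $F=q(x)+t+\tau u$, extended to $\R^d$ by orthogonal projection. At a probe, $\tau\ge\lambda$ exceeds $\|\nabla q\|_\infty$ throughout the attack set. After any attack $\delta$ on a probe example with label $y$, we therefore have
\[
yF\ge h+\tau r-\tau\|\delta_x\|_1-\tau|\delta_u|-O(m^{-3})\ge h/2 .
\]
After any attack on the origin, $F\le-\kappa+O(m^{-3})\le-h/2$. All attacked points have norm at most $2r+1$. So a constant multiple of $h^{-1}e^{-\|\cdot\|^2/2}F$ has zero loss and squared norm $O(B)$. These constants do not depend on $\zeta$.

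\textbf{Step 4: property (iii).} Suppose that $G$ is colorable and $\|f\|^2\le B\log m$. We may assume $L(f,b)\le1$. Define
\[
\Phi(x,\tau)=f(x,0,\tau,-q(x))+b,\qquad g=h\,\partial_tf(0).
\]
All points used below lie within $O(\lambda)$ of the origin. There, $h\,\partial_tf=g+O(h\lambda\|f\|)=g+o(1)$. The attack that sets $u=0$ gives $\ell_\pm\ge1\mp\Phi-g-o(1)$ at each probe. Consequently,
\begin{equation}\label{eq:probe}
\ell_++\ell_-\ge2-2g-o(1),\qquad|\Phi|\le|g|+\ell_++\ell_- .
\end{equation}
The probes with $i,j,l\in S$ form a fraction $1/27$ of all probes, so the mean of $|\Phi|$ over them is $O(|g|+1)$.

We now transfer this bound to $v$. For $w\in\R^4$, let $\varphi_{ijl}(w)=\Phi(w_1e_i+w_2e_j+w_3e_l,w_4)$. The derivatives of $\Phi$ of orders $1,\dots,J$ are $O(\|f\|)$ near the origin. On the grid $\lambda\{1,\dots,J\}^4$, the function $\varphi_{ijl}$ is thus within $O(\lambda^J\|f\|)$ of its Taylor polynomial of degree $J-1$. That polynomial is determined by its values on the grid. After rescaling by $\lambda$, each derivative of $\varphi_{ijl}$ at $0$ of order at most three is bounded by
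\[
O(\lambda^{-3})\big(\text{mean of $|\varphi_{ijl}|$ on the grid}+\lambda^J\|f\|\big).
\]
Draw $i,j,l$ independently and uniformly from $S$. Since $v=r\,\E e_i$, Taylor's theorem gives
\[
\Phi(v,0)=\E\Big[\Big(1+r\partial_1+\frac{r^2}2\partial_1\partial_2+\frac{r^3}6\partial_1\partial_2\partial_3\Big)\varphi_{ijl}(0)\Big]+O(\|v\|^4\|f\|).
\]
Both $\|v\|^4$ and $\lambda^{J-3}$ are $O(m^{-2})$, and $m^{-2}\|f\|=o(1)$. Hence $|\Phi(v,0)|=O(\lambda^{-3})(|g|+1)$.

The adversary can move the origin to $(v,0,0,0)$. Integrating $\partial_tf$ from $t=-\kappa$ to $t=0$ shows that
\[
3\ge\ell_0\ge f(v,0,0,0)+b\ge\lambda^{-4}(g-o(1))-O(\lambda^{-3})(|g|+1).
\]
This forces $g\le o(1)$. By \eqref{eq:probe}, $L(f,b)\ge2/3-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:eth}}
Apply Lemma~\ref{lem:data} with $\zeta=\min\{\beta/2,1/10\}$. If $C=O(B\log m)$, then $C^{\theta-\beta}=O(m^{1-\beta/2})$. It therefore suffices to show that each task distinguishes colorable graphs from far graphs with such a $C$.

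For (b), take $C=\frac12B\log m$. If $G$ is far, (ii) gives $R_*\le aB/2=o(C)$. If $G$ is colorable, a minimizer has $\|f\|^2\le2C$, and (iii) gives $R_*\ge(L_0-o(1))C\ge C/2$.

For (a), take $C=10aB$ and $\xi=1/(100a^3)$, and let $(f,b)$ be $\xi$-optimal. If $G$ is far, then $R_*\le C/20$, so $L(f,b)\le1/6$. By (i), $\|f\|^2\ge B/(4a^2)$. If $G$ is colorable, then $R(f,b)\le(L_0+\xi)C$. In particular $\|f\|^2=O(B)$, so (iii) applies and gives
\[
\|f\|^2\le(2\xi+o(1))C=\big(1/(5a^2)+o(1)\big)B .
\]
The norm of the returned kernel sum thus decides between the two cases. \qed

\subsection{Proof of Theorem~\ref{thm:l2}}

\textbf{Step 1: a quintic.} With $\Gamma$ as above, let
\[
q(x)=\frac{1+\gamma/2}{m}\|x\|^4-\sum_{i,j}\Gamma_{ij}x_i^2x_j^2 .
\]
By the Motzkin--Straus theorem, $q\le0$ if $G$ is far, while $q(v)=\gamma/(2m)$ for some unit vector $v$ if $G$ is colorable. Put $\rho=m^{-3}$, $h=m^{-22}$, $\lambda=m^{-24}$, and
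\[
P(x,\tau,t)=\prod_{j=1}^5(t-j\tau)+q(x)-\rho^{9/2}.
\]
Consider the ball of radius $\rho$ about the origin, with $m$ large. If $G$ is far, then $P\le-\rho^5$ on this ball. If $G$ is colorable, then $P(0)\le-\rho^5$ and $P(\rho v,0,0)\ge\rho^5$. On bounded sets, $\nabla^2P$ has operator norm $O(1)$.

\textbf{Step 2: the data.} Consider all $x=c\sum_{l=1}^5a_le_{i_l}$ and $\tau=a_6$, with distinct indices $i_l$ and with $a_1,\dots,a_6\in\{1,\dots,6\}$. For a small constant $c>0$, the polynomial $P(x,\tau,\cdot)$ has a root within $1/4$ of each $j\tau$, and $|\partial_tP|\ge1$ at these roots. For each resulting zero $z$ of $P$, let $\nu=\nabla P(z)/\|\nabla P(z)\|$, and add the examples $\lambda(z+y(\rho+h)\nu)$ with labels $y=\pm1$. Add the origin with label $-1$. Thus $n=\Theta(m^5)$. Set $\epsilon=\lambda\rho$ and $C=n\lambda^{-12}$.

Call $(f,b)$ \emph{pinned} if $\|f\|\le\lambda^{-6}/\sqrt m$ and $y\big(f(\lambda(z+yh\nu))+b\big)\ge1/2$ for all these $z$ and $y$. This can be checked in polynomial time. We show that a classifier with $R\le KR_*$ is pinned exactly when $G$ is far.

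\textbf{Step 3: far graphs.} An attacked example near $\lambda z$ has the form $\lambda(z+y(h\nu+w))$ with $\|w-\rho\nu\|\le\rho$. Then $\langle\nu,w\rangle\ge\|w\|^2/(2\rho)$, and
\[
yP(z+y(h\nu+w))\ge h+\|w\|^2/(2\rho)-O(h^2+\|w\|^2)\ge h/2 .
\]
Together with Step 1, this shows that $4h^{-1}e^{-\|\cdot\|^2/2}P(\cdot/\lambda)$ has zero loss. Its norm is $O(mh^{-1}\lambda^{-5})$, so $R_*=O(\lambda^{-12}/m^2)$. A classifier with $R\le KR_*$ therefore has norm $O(\lambda^{-6}/m)$ and loss $O(m^{-2})$ on every example. It is pinned.

\textbf{Step 4: colorable graphs.} Let $(f,b)$ be pinned, and let $T$ be the Taylor polynomial of degree five of $f(\lambda\,\cdot)+b$ at the origin. On bounded sets the remainder is $O(\lambda^6\|f\|)=o(1)$. Write $|T|$ for the sum of the absolute values of the coefficients of $T$. Since $yT(z+yh\nu)\ge1/4$ for both signs, we have $|T|=\Omega(1/h)$ and $T(z)=O(h|T|)$.

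Let $g$ be the coefficient of $t^5$ in $T$. Then $T-gP$ has degree at most four in $t$, and it is $O(h|T|)$ at every chosen zero. Interpolate first in $t$ at the five roots, and then on the grid of $(a_1,\dots,a_6)$. Every monomial involves at most five coordinates of $x$, so every coefficient of $T-gP$ is $O(h|T|)$. Hence $|T-gP|=O(m^5h|T|)$. As $|P|=O(m)$, this gives $|g|=\Omega(|T|/m)$.

By Step 1, at one of the points $0$ and $(\rho v,0,0)$ we have
\[
T\ge|g|\rho^5-O(m^5h|T|)=\Omega(m^{-16}|T|)=\Omega(m^6).
\]
The example at the origin therefore has loss $\Omega(m^6)$. So $R(f,b)=\Omega(m)\,C$, which exceeds $KR_*$ for large $m$. \qed

\end{document}
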